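\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\local}{\textsc{Local}\xspace}
\newcommand{\congest}{\textsc{Congest}\xspace}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Distributed Sampling with Irrevocable Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A distributed sampler can be exact in three senses. It can be exact conditioned on no vertex reporting a failure, it can revise its labels until they settle, or it can have every vertex output its label once and for all. We determine how these guarantees are related, and give general methods for obtaining the third, in the \local model with unbounded local computation and known $n$.

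First, consider a weighted local constraint satisfaction problem whose random partial solutions can be approximately completed in polylogarithmic time. We prove that it can be sampled exactly with irrevocable outputs, in polylogarithmic time with high probability, if and only if events on far-apart sets satisfy a product bound.

Second, take any $T$-round algorithm with finite random seeds, locally reported failures, and a known lower bound $\gamma$ on its success probability. Its output conditioned on success can be sampled exactly, with irrevocable outputs, in $O(T\log^2 n\log(n/\gamma))$ rounds with high probability. The bound drops to $O(T\log n)$ if the failure probability is a small enough inverse polynomial. The previous simulation (Fu, Jiang, and Yin) only guarantees that outputs settle, and its high-probability overhead is $\widetilde O(\log^{12}n)$ for constant $\gamma$.

Third, the three guarantees are polynomially separated. For example, on certain bipartite graphs with a given bipartition, a uniform independent set can be sampled to within $1/\mathrm{poly}(n)$ with no communication, while exact sampling with irrevocable outputs takes $\Omega(n/\log n)$ rounds.

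\keywords{Distributed Sampling, Perfect Sampling, Las Vegas Algorithms, Coupling from the Past}
\end{abstract}

\section{Introduction}
The classical task for a local constraint satisfaction problem (CSP) on a network is to construct some feasible solution. Feng, Sun, and Yin \cite{FSY} began the study of the harder task of \textit{sampling} a solution, with probability proportional to a product of local weights. For several such problems, distributed Markov chains come within total variation distance $\eps$ of the target in $O(\log(n/\eps))$ rounds \cite{FSY,FG,FHY}. This paper is about what it takes to remove the error altogether.

In the sequential setting the different meanings of ``exact'' are interchangeable. A sampler that sometimes reports failure can be restarted. A sampler with a small multiplicative error can be corrected by rejection \cite{JVV}, or by a rarely executed expensive branch \cite{GLMP}. These conversions assume that the whole computation learns of a failure, or of the outcome of one coin toss. In a network that takes diameter time, and so three different guarantees are in use.
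\begin{itemize}
\item A \textit{certified} sampler runs for a fixed time and may fail at some vertices. Its output is exact conditioned on no vertex failing \cite{FY}.
\item A \textit{stabilizing} sampler revises tentative labels until they stop changing. The final labels are exact, but a vertex need not know when its label is final \cite{GJL,FJY}.
\item A \textit{committing} sampler never fails, and each vertex outputs its label once and irrevocably \cite{PS}.
\end{itemize}
Only the last guarantee lets a vertex act on its label with no risk that a distant event will invalidate it.

Pemmaraju and Sobel \cite{PS} drew attention to this distinction. They combined coupling from the past (CFTP) \cite{PW} with bounding chains to obtain $O(\log n)$-round committing samplers under a contraction condition, which holds for instance for the hardcore model at fugacity $\lambda\le\alpha/\Delta$ with $\alpha<1$. This leaves two basic questions. Which distributions have fast committing samplers? And can one of the three guarantees be converted into another?

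\paragraph{Comparable Results.}
Feng and Yin \cite{FY} showed that if marginals can be approximated in $T$ rounds under \textit{every} feasible partial labeling, then there is a certified sampler with $O(T\log^2 n)$ rounds. Ghaffari, Harris, and Kuhn \cite{GHK} removed the failures from Las Vegas algorithms by derandomization, which does not preserve the output distribution.

The closest work is that of Fu, Jiang, and Yin \cite{FJY}. They simulate any $T$-round certified sampler with success probability $\gamma$, preserving its distribution, in $T\cdot\widetilde O(\log^6 n\,\log^4(1/\gamma)\,\log^6(1/\delta))$ rounds with probability $1-\delta$. In their simulation a vertex keeps updating its output until resampling has ended everywhere, so the result is a stabilizing sampler.

Fast exact samplers are also known for particular problems, most recently for colorings of trees \cite{DSV}. On $\mathbb{Z}^d$, the analogue of a committing sampler is a finitary coding, and Spinka \cite{Spinka} constructs these from worst-case spatial mixing. We know of no earlier general reduction that yields committing samplers on arbitrary graphs.

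\subsection{Main Results}
In this summary, ``with high probability'' (w.h.p.) means with probability $1-n^{-c}$, for any constant $c\ge1$ fixed in advance.
\begin{enumerate}
\item \textbf{A characterization.} Suppose a weighted local CSP with distribution $\pi$ can be \textit{approximately completed} in $T\ge1$ rounds. That is, given the labels of a random solution on any fixed set of vertices, the other labels can be sampled with inverse polynomial expected error. Let $r$ be the least distance such that
\[
\pi(\ev_1\cap\dots\cap\ev_s)\le\prod_{j=1}^s\Big(\pi(\ev_j)+\frac1{\mathrm{poly}(n)}\Big)
\]
for all events $\ev_j$ on sets that are pairwise more than $r$ apart. Then a committing sampler that finishes w.h.p.\ needs $r/2$ rounds (Theorem~\ref{thm:necessary}), and $O(r+T\log^2 n)$ rounds suffice (Theorem~\ref{thm:sufficient}). The upper bound needs a smaller inverse polynomial than the lower bound provides, but the two match at the level of polylogarithmic time (Corollary~\ref{cor:char}).

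So once approximate completion is possible, correlation among distant rare events is the only obstacle to exactness. As a special case, the reduction of Feng and Yin can be made committing at the same $O(\log^2 n)$ overhead (Corollary~\ref{cor:jvv}).

\item \textbf{Failures can always be removed.} Every $T$-round certified sampler with finite random seeds and success probability at least a known $\gamma$ can be turned into a committing sampler for the same distribution. The new sampler takes $O(T\log^2n\log(n/\gamma))$ rounds w.h.p., and $O(T\log n)$ rounds if $1-\gamma\le n^{-2c-3}/144$ (Theorem~\ref{thm:lasvegas}). The distribution need not come from a CSP.

For constant $\gamma$ this lowers the high-probability overhead of \cite{FJY} from $\widetilde O(\log^{12}n)$ to $O(\log^3 n)$, and it replaces stabilization by commitment. The linear dependence on $\log(1/\gamma)$ is optimal.

\item \textbf{The hierarchy is strict.} By the second result, fast certified samplers give fast committing samplers, which are in particular stabilizing. Both converses fail for weighted local CSPs with two labels. For uniform independent sets of certain bipartite graphs with a given bipartition, stabilization takes zero rounds w.h.p., while commitment takes $\Omega(n/\log n)$ rounds (Theorem~\ref{thm:sep1}). For another CSP, commitment takes one round w.h.p., while certified sampling with constant success probability takes $\Omega(\sqrt{n/\log n})$ rounds (Theorem~\ref{thm:sep2}).
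\end{enumerate}

All the upper bounds rest on a form of CFTP that needs no bounding chain (Section~\ref{sec:cftp}). It is enough that \textit{typical} initial states coalesce. The remaining cases are hidden behind rare random alarms that each vertex can hear locally.

These are results about locality. They use large messages and exhaustive local computation, so they do not replace the efficient \congest algorithms of \cite{PS}. Also, our samplers are given the probability $\delta\le1/n$ of a slow execution in advance, and a slow execution takes $O(\mathrm{diam}(G))$ further rounds. This does not affect the order of the expected running time, but the tail bound in \cite{FJY} holds for all $\delta$ at once and ours does not.

\section{Technical Preliminaries}
\subsection{Weighted Local CSPs and Exact Samplers}
The network $G=(V,E)$ is connected and has $n\ge2$ vertices. We write $N^t(\Lambda)$ for the set of vertices within distance $t$ of $\Lambda$. Sets are \textit{$r$-separated} if any two of them are at distance more than $r$. A set of vertices is $r$-separated if its singletons are.

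We work in the \local model, with unique IDs and private random real numbers. The vertices know $n$ and the numerical parameters in the hypotheses of each theorem. The \textit{leader} is the vertex with the smallest ID. Any vertex can reach it by flooding in $O(\mathrm{diam}(G))$ rounds.

We follow the notation of \cite{PS}. A \textit{weighted CSP} has a finite label set $L$, unary weights $b_v:L\to\mathbb{R}^{\ge0}$, and a family of constraints $C_R:L^R\to\mathbb{R}^{\ge0}$. Every constraint set $R$ has diameter at most $k$ in $G$, where $k\ge1$, and the CSP is \textit{local} if $k=O(1)$. A vertex knows its own weight and the constraints that contain it. The target distribution on $L^V$ is
\[
\pi(x)=\frac1z\prod_v b_v(x_v)\prod_R C_R(x_R),
\]
where $z>0$ is the total weight. A partial labeling $\tau\in L^U$ is \textit{feasible} if it has positive probability. In that case $\pi_\Lambda^\tau$ denotes the distribution of the labels on $\Lambda$ conditioned on $\tau$. An event \textit{on} $\Lambda$ is one determined by the labels on $\Lambda$.

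\begin{definition}
Let $\pi$ be any distribution on $L^V$.
\begin{enumerate}
\item In a \emph{certified} sampler, each vertex outputs a label or ``fail'' after a fixed number $T$ of rounds. Conditioned on no failure, the output has distribution $\pi$. The probability of no failure is the \emph{success probability}.
\item In a \emph{$(t,\delta)$-stabilizing} sampler, each vertex holds a tentative label. The labels almost surely stop changing, and the final labels have distribution $\pi$. With probability at least $1-\delta$ they are final after round $t$.
\item In a \emph{$(t,\delta)$-committing} sampler, each vertex almost surely outputs one label, which it cannot change, and the output has distribution $\pi$. With probability at least $1-\delta$ all vertices have output by round $t$.
\end{enumerate}
\end{definition}
As in \cite{PS}, a vertex that has output its label still answers requests and relays messages.

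For a fixed $\delta$, stabilizing and approximate sampling are the same problem. Stopping a $(t,\delta)$-stabilizing sampler after $t$ rounds gives total variation error at most $\delta$. Conversely, take a $t$-round sampler with error $\delta$. The leader can collect its output and correct it by an optimal coupling with $\pi$, and this changes it with probability at most $\delta$.

\subsection{Random Partitions and Correlated Sampling}
We need two standard tools. The first is clustering by exponential shifts \cite{MPX,MPVX}, together with the network decomposition \cite{LS} that it yields \cite{EN}. We include the proof because some of its guarantees must hold in \textit{every} execution.

\begin{lemma}\label{lem:partition}
Let $D\ge1$ and $0<\delta\le1/n$, and put $\rho=\lceil8D\ln(3n/\delta)\rceil$ and $\chi=\lceil\log_2(3n/\delta)\rceil$. Each of the following can be computed in $O(\rho)$ rounds.
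\begin{enumerate}
\item[(a)] A random partition of $V$ whose parts always have diameter at most $2\rho$ in $G$. There is an event $\mathcal G$ of probability at least $1-\delta/3$ such that, for all $v$ and $j\ge0$,
\[
\Pr[\mathcal G\text{ holds and }N^D(v)\text{ meets more than }j\text{ parts}]\le4^{-j}.
\]
\item[(b)] Random disjoint clusters with colors in $\{1,\dots,\chi\}$. The clusters always have diameter at most $2\rho$ in $G$, and those of the same color are always $D$-separated. They cover $V$ with probability at least $1-\delta/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each vertex $u$ draws an exponential variable $s_u$ of mean $8D$. Each vertex $v$ joins the part of the $u$ that maximizes $\min(s_u,\rho)-\dist(u,v)$, with ties broken by ID. This $u$ is within distance $\rho$ of $v$. Let $\mathcal G$ be the event that all $s_u\le\rho$. It fails with probability at most $ne^{-\rho/8D}\le\delta/3$.

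Fix $v$ and put $g_u=s_u-\dist(u,v)$. On $\mathcal G$, if the part of $u$ meets $N^D(v)$, then $g_u\ge\max_{u'}g_{u'}-2D$ by the triangle inequality. So if more than $j$ parts meet $N^D(v)$, the $j+1$ largest values $g_u$ lie within $2D$ of each other. Condition on the $(j+1)$st largest value $g$ and on which $j$ vertices exceed it. By memorylessness, each of these vertices has $g_u$ equal to $\max(g,-\dist(u,v))$ plus an independent exponential of mean $8D$. So each has $g_u\le g+2D$ with probability at most $1-e^{-1/4}\le1/4$, independently.

(b) Compute $\chi$ independent partitions. Give $v$ the first color $j$, if any, such that $N^D(v)$ lies inside one part of partition $j$. A cluster consists of the vertices of color $j$ in one part of partition $j$. Each partition splits $N^D(v)$ with probability at most $1/4+\delta/3<1/2$. Hence some vertex is uncolored with probability at most $n2^{-\chi}\le\delta/3$. \qed
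\end{proof}

The second tool is correlated sampling \cite{KT,Hol}. For a finite set $A$, let $\xi=(a_i,u_i)_{i\ge1}$ be a sequence of independent uniform elements of $A\times[0,1]$. For a distribution $\mu$ on $A$, let $\Sel(\mu,\xi)$ be the first $a_i$ with $u_i\le\mu(a_i)$. Outside a null set of $\xi$, which we discard, this is defined for all $\mu$. Then $\Sel(\mu,\xi)$ has distribution $\mu$, and
\begin{equation}\label{eq:sel}
\Pr[\Sel(\mu,\xi)\ne\Sel(\mu',\xi)]\le\frac{\sum_a|\mu(a)-\mu'(a)|}{\sum_a\max(\mu(a),\mu'(a))}\le2\tv(\mu,\mu').
\end{equation}

\subsection{Related Work on Lower Bounds}
The lower bounds for distributed sampling in \cite{FSY,GJL} exploit correlations of noticeable size, so they apply to approximate samplers as well. An obstruction specific to exactness comes from ergodic theory. Van den Berg and Steif \cite{BS}, using ideas of Marton and Shields, showed that finitary codings obey large deviation bounds, and deduced that a phase transition rules them out. Theorems~\ref{thm:necessary} and~\ref{thm:sep1} are finite, quantitative forms of their argument. Theorem~\ref{thm:sufficient} shows that, given approximate completion, there is no other obstruction.

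\section{Coupling From the Past Without Bounding Chains}\label{sec:cftp}
Suppose that private random seeds $\omega=(\omega_v)_{v\in V}$ define a random map $F_\omega:L^V\to L^V$ that preserves $\pi$. If $X$ is drawn from $\pi$ independently of $\omega$, then $F_\omega(X)$ is an exact sample. In CFTP a vertex $v$ outputs a label once it has proved that $F_\omega(x)_v$ is the same for every $x$.

We ask for less. Each vertex computes a \textit{guess} $Y_v$ for $F_\omega(X)_v$, and it \textit{flags} itself if it does not trust the guess. An unflagged guess may still be wrong. To deal with this, the vertices raise random alarms, and $X$ is chosen afterwards so that wrong guesses occur only near alarms. The idea of a rare expensive branch is used sequentially in \cite{GLMP}. Here no global coin is available, and the branch must respect all labels that have already been output.

\begin{algorithm}
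\caption{}\label{alg:commit}
\begin{algorithmic}
\Require a radius $r$ and a parameter $0<\eta\le1/(4n)$
\State each $v\in V$ draws $\omega_v$, computes $Y_v$, and decides whether it is flagged
\State each $v\in V$ independently raises an alarm with probability $2\eta$
\State alarms are flooded to distance $r$
\For{each $v\in V$}
  \If{$v$ is not flagged and has heard no alarm}
    \State $v$ outputs $Y_v$
  \Else
    \State $v$ requests the labeling $X^*$ from the leader and outputs $X^*_v$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

On the first request, the leader collects the instance, the seeds $\omega$, and the set $A$ of vertices that raised alarms. It then computes $X^*$ as follows.

For $x\in L^V$, let $M(x)$ be the set of unflagged vertices $v$ with $F_\omega(x)_v\ne Y_v$. Let $S(x)$ be the maximal $r$-separated subset of $M(x)$ chosen greedily by ID. For $S\subseteq V$ put
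\[
q(S)=\pi\{x:S(x)=S\},\qquad a(S)=(2\eta)^{|S|}(1-2\eta)^{n-|S|}.
\]
If $A\neq\emptyset$, the leader sets $S^*=A$ with probability $q(A)/a(A)$. In all other cases it sets $S^*=\emptyset$. It then draws $X$ from $\pi$ conditioned on $S(X)=S^*$, and returns $X^*=F_\omega(X)$.

\begin{theorem}\label{thm:commit}
Let $\pi$ be any distribution on $L^V$ and let $0<\eta\le1/(4n)$. Suppose that:
\begin{enumerate}
\item[(i)] if $X\sim\pi$ is independent of $\omega$, then $F_\omega(X)\sim\pi$;
\item[(ii)] the guesses and flags are functions of $\omega$ that can be computed in $t$ rounds;
\item[(iii)] for every $\omega$ and every nonempty $r$-separated set $S$ of unflagged vertices,
\[
\pi\{x:F_\omega(x)_v\ne Y_v\text{ for all }v\in S\}\le\eta^{|S|}.
\]
\end{enumerate}
Then Algorithm~\ref{alg:commit} is a $(t+r,\delta)$-committing sampler for $\pi$, where $\delta=\Pr[\text{some vertex is flagged}]+2n\eta$.
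\end{theorem}
\begin{proof}
For the analysis, let the leader compute $X^*$ even if nobody requests it. Fix $\omega$. For nonempty $S$, condition (iii) and $2n\eta\le1/2$ give
\[
q(S)\le\eta^{|S|}\le(2\eta)^{|S|}(1-2n\eta)\le a(S).
\]
So $q(A)/a(A)$ is a probability. Since $\Pr[A=S]=a(S)$, we have $\Pr[S^*=S\mid\omega]=q(S)$ for every nonempty $S$, and hence also for $S=\emptyset$. It follows that $X$ has distribution $\pi$ conditioned on any $\omega$. By (i), $X^*\sim\pi$.

It remains to check that every vertex outputs its label in $X^*$. Suppose that $v$ is unflagged and $X^*_v\ne Y_v$. Then $v\in M(X)$. By maximality, $v$ is within distance $r$ of $S(X)=S^*\subseteq A$. So $v$ heard an alarm and did not output its guess.

Finally, if there are no flags and no alarms, all vertices output by round $t+r$. \qed
\end{proof}

\section{Exact Sampling from Approximate Completion}
\subsection{The Product Bound}
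\begin{definition}
A distribution $\pi$ satisfies the \emph{product bound} $\PB(r,\eps,K)$, where $K\ge1$, if for all $r$-separated sets $\Lambda_1,\dots,\Lambda_s$ and all events $\ev_j$ on $\Lambda_j$,
\[
\pi(\ev_1\cap\dots\cap\ev_s)\le K\prod_{j=1}^s\big(\pi(\ev_j)+\eps\big).
\]
When $K=1$ we write $\PB(r,\eps)$.
\end{definition}
The error $\eps$ appears inside the product. The bound therefore constrains exponentially small probabilities, which total variation distance does not detect.

\begin{theorem}\label{thm:necessary}
If $\pi$ has a $(t,\delta)$-committing sampler, then it satisfies $\PB(2t,\delta)$. This holds even if every vertex knows the entire instance.
\end{theorem}
\begin{proof}
Let $\mathcal A_j$ be the event that the labels output on $\Lambda_j$ by round $t$ can be extended to a labeling in $\ev_j$. It depends only on the random choices in $N^t(\Lambda_j)$. These sets are disjoint, so the $\mathcal A_j$ are independent.

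If $\mathcal A_j$ occurs and all vertices have output by round $t$, then the output lies in $\ev_j$. Hence $\Pr[\mathcal A_j]\le\pi(\ev_j)+\delta$. If the final output lies in every $\ev_j$, then every $\mathcal A_j$ occurs, because outputs are irrevocable. Hence $\pi(\bigcap_j\ev_j)\le\prod_j\Pr[\mathcal A_j]$. \qed
\end{proof}

For the converse, we need only the following consequence of approximate completion.

\begin{definition}
A \emph{$(T,\eps)$-estimator} for $\pi$ is a rule that assigns a distribution $\kappa_\Lambda^\tau$ on $L^\Lambda$ to every nonempty $\Lambda\subseteq V$, every $U\subseteq V\setminus\Lambda$, and every $\tau\in L^U$. The rule may inspect only the parts of the instance, of $U$, and of $\tau$ that are held in $N^T(\Lambda)$. For all $\Lambda$ and $U$ it must satisfy
\[
\Ex_{X\sim\pi}\,\tv\big(\kappa_\Lambda^{X_U},\pi_\Lambda^{X_U}\big)\le\eps.
\]
\end{definition}
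Suppose a $T$-round algorithm, given $X_U$, samples the remaining labels with expected total variation error at most $\eps$, for every $U$. Then the distribution of its output on $\Lambda$ is a $(T,\eps)$-estimator. Nothing is required of it on atypical partial labelings, so this is weaker than the self-reducibility assumed in \cite{FY}.

\subsection{The Random Map}\label{sec:map}
Fix a weighted CSP, a $(T,\eps)$-estimator, and $0<\delta\le1/n$. Apply Lemma~\ref{lem:partition}(b) with $D=2T+k$. Let $U_j$ be the union of the clusters of color less than $j$. The \textit{block} of a cluster $Q$ of color $j$ is
\[
B_Q=N^T(Q)\setminus U_j\supseteq Q.
\]
Blocks of the same color are $k$-separated, so no constraint meets two of them. The vertex with the smallest ID in $Q$ provides two independent sequences $\xi_Q,\xi'_Q$ for correlated sampling. The seeds $\omega$ consist of the randomness for the clustering and for these sequences.

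\medskip\noindent\textbf{The map.} The map $F_\omega$ updates a labeling $x$ in phases $j=1,\dots,\chi$. In phase $j$, for every cluster $Q$ of color $j$, it resamples $B_Q$ from $\pi$ conditioned on the current labels outside $B_Q$. This is done in two steps. First $Q$ receives
\[
\Sel\big(\pi_Q^{\,x_{V\setminus B_Q}},\ \xi_Q\big).
\]
Then $B_Q\setminus Q$ is drawn using $\xi_Q'$, conditioned also on the new labels of $Q$.

These conditional distributions are computed from the unary weights in $B_Q$ and the constraints that meet $B_Q$. If the product of these factors vanishes for every labeling of the block, then the block is left unchanged. This can happen only when $\pi(x)=0$.

\medskip\noindent\textbf{The guess.} The guess is also built in order of color. A cluster $Q$ of color $j$ receives
\[
Y_Q=\Sel\big(\kappa_Q^{\,Y_{U_j}},\ \xi_Q\big).
\]
A vertex that is in no cluster guesses an arbitrary fixed label.

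\subsection{Analysis}
Each phase resamples conditionally independent blocks from their conditional distributions. So, for every outcome of the clustering, each phase preserves $\pi$.

Each phase reads information only at distance $O(\rho)$. Hence there is
\[
t_0=O(\chi\rho)=O\big((T+k)\log^2(1/\delta)\big)
\]
such that $Y_v$ and $F_\omega(x)_v$ are determined by the instance, $\omega$, and $x$ within $N^{t_0}(v)$.

\begin{lemma}\label{lem:coalesce}
Condition on any clustering that covers $V$. If $X\sim\pi$ is independent of $\omega$, then $\Pr[F_\omega(X)\ne Y]\le2n\eps$.
\end{lemma}
\begin{proof}
Let $X^j$ be the labeling after phase $j$, with $X^0=X$. For a cluster $Q$ of color $j$, put $U=V\setminus B_Q$ and
\[
Y'_Q=\Sel\big(\kappa_Q^{\,X^{j-1}_U},\ \xi_Q\big).
\]
The labeling $X^{j-1}$ has distribution $\pi$ and is independent of $\xi_Q$. By \eqref{eq:sel} and the definition of an estimator, $\Pr[X^j_Q\ne Y'_Q]\le2\eps$. There are at most $n$ clusters. So with probability at least $1-2n\eps$, every cluster $Q$ satisfies $X_Q^j=Y'_Q$, where $j$ is its color.

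On this event we show by induction that $X^{j-1}=Y$ on $U_j$. This is trivial for $j=1$. Assume it for $j$, and let $Q$ have color $j$. Since $U\cap N^T(Q)=U_j\cap N^T(Q)$, the estimator sees the same data in the definitions of $Y'_Q$ and $Y_Q$. Hence $X^j_Q=Y'_Q=Y_Q$. Phase $j$ does not change $U_j$, so $X^j=Y$ on $U_{j+1}$. Finally, $U_{\chi+1}=V$. \qed
\end{proof}

\begin{theorem}\label{thm:sufficient}
Let $\pi$ be the distribution of a weighted CSP whose constraints have diameter at most $k$, and let $0<\delta\le1/n$. Suppose that $\pi$ has a $(T,\eps)$-estimator and satisfies $\PB(r,\eps,K)$, where
\[
\eps\le\frac{\delta^2}{144Kn^3}.
\]
Then $\pi$ has a $(t,\delta)$-committing sampler with $t=O\big(r+(T+k)\log^2(1/\delta)\big)$.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:commit} to the map and the guess of Section~\ref{sec:map}. Condition (i) was noted above.

Given $\omega$, the set $\ev_v=\{x:F_\omega(x)_v\ne Y_v\}$ is an event on $\Lambda_v=N^{t_0}(v)$. In $O(t_0)$ rounds, $v$ can compute $p_v=\kappa_{\Lambda_v}^{\emptyset}(\ev_v)$. Taking $U=\emptyset$ in the definition of an estimator gives $|p_v-\pi(\ev_v)|\le\eps$. Put $\theta=\delta/(12Kn)$, and note that $2\eps\le\theta$. Flag $v$ if it is in no cluster or if $p_v>\theta$. This gives condition (ii).

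Let $S$ be a nonempty $(2t_0+r)$-separated set of unflagged vertices. The sets $\Lambda_v$ with $v\in S$ are $r$-separated, so the product bound gives
\[
\pi\Big(\bigcap_{v\in S}\ev_v\Big)\le K(\theta+2\eps)^{|S|}\le(2K\theta)^{|S|}.
\]
Thus condition (iii) holds with radius $2t_0+r$ and $\eta=2K\theta=\delta/(6n)$.

It remains to bound the probability of a flag. The clusters fail to cover $V$ with probability at most $\delta/3$. If they cover $V$, then Lemma~\ref{lem:coalesce} bounds the conditional expectation of $p_v$ by $2n\eps+\eps\le3n\eps$. By Markov's inequality and a union bound, some $p_v$ then exceeds $\theta$ with probability at most
\[
\frac{3n^2\eps}{\theta}=\frac{36Kn^3\eps}{\delta}\le\frac\delta4.
\]
Since $2n\eta=\delta/3$, the three terms sum to less than $\delta$. \qed
\end{proof}

Theorems~\ref{thm:necessary} and~\ref{thm:sufficient} together give the characterization. Below, the polylogarithmic bounds may depend on $c$.

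\begin{corollary}\label{cor:char}
Consider a family of weighted local CSPs that has $(\mathrm{polylog}\,n,n^{-c})$-estimators for every constant $c$. The family has $(\mathrm{polylog}\,n,n^{-c})$-committing samplers for every $c$ if and only if it satisfies $\PB(\mathrm{polylog}\,n,n^{-c})$ for every $c$.
\end{corollary}

Under the worst-case hypothesis of Feng and Yin, the product bound is automatic.

\begin{corollary}\label{cor:jvv}
Let $0<\delta\le1/n$, and consider a weighted CSP whose constraints have diameter at most $k$. Suppose a deterministic $T$-round algorithm computes each marginal $\pi_v^\tau$ to total variation error $\delta^2/(288n^4)$, for every feasible $\tau$. Then $\pi$ has a $(t,\delta)$-committing sampler with $t=O((T+k)\log^2(1/\delta))$.
\end{corollary}
\begin{proof}
Let $\kappa^\tau_\Lambda$ be the distribution obtained by sampling the vertices of $\Lambda$ one at a time from the approximate marginals. A default is used wherever the algorithm gives no answer. This rule inspects only $N^T(\Lambda)$. Coupling it vertex by vertex with exact sampling shows that its error is at most $\eps=\delta^2/(288n^3)$ for every feasible $\tau$.

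Let $\Lambda_1,\dots,\Lambda_s$ be $T$-separated, and let $\tau$ be a feasible labeling of $\Lambda_1\cup\dots\cup\Lambda_{j-1}$. Then $\kappa^\tau_{\Lambda_j}=\kappa^\emptyset_{\Lambda_j}$, so $\pi^\tau_{\Lambda_j}(\ev_j)\le\pi(\ev_j)+2\eps$. The chain rule gives $\PB(T,2\eps)$, and Theorem~\ref{thm:sufficient} applies. \qed
\end{proof}

\section{Removing Failures from Las Vegas Algorithms}
Conditioned on success, the seeds of a certified sampler are distributed according to a weighted CSP. The labels are the seeds, and each vertex contributes the constraint that it does not fail. This view is due to \cite{FJY}. We show that every such CSP meets the hypotheses of Theorem~\ref{thm:sufficient}.

\subsection{Decay of Correlations}
In this subsection each $b_v$ is a probability distribution and every constraint takes values in $[0,1]$. Let $\nu=\prod_vb_v$ and $W=\prod_RC_R$, so that $z=\Ex_\nu W$.

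Fu, Jiang, and Yin obtain decay of correlations by adding further bad events to the instance. The next lemma shows that a sufficient form of decay is present in every instance. Its proof tracks an antisymmetric function of two independent copies, in the spirit of the exterior product method for filter stability \cite{AZ}.

\begin{lemma}\label{lem:decay}
Let $\Lambda\subseteq V$ be nonempty and let $m\ge1$. Let $W_\Lambda$ be the product of the constraints contained in $N^{mk}(\Lambda)$, and let $z_\Lambda=\Ex_\nu W_\Lambda$. For every event $\ev$ on $\Lambda$,
\[
\big|z_\Lambda\,\Ex_\nu[\mathbf 1_\ev W]-z\,\Ex_\nu[\mathbf 1_\ev W_\Lambda]\big|\le3^{-m}.
\]
\end{lemma}
\begin{proof}
Divide $V$ into layers. Let $V_0=\Lambda$, let $V_i=N^{ik}(\Lambda)\setminus N^{(i-1)k}(\Lambda)$ for $1\le i\le m$, and let $V_{m+1}$ be the rest. Write $x_i$ for the labels on $V_i$. These are independent under $\nu$. Each constraint lies in two consecutive layers, so
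\[
W_\Lambda=\prod_{i=1}^mM_i(x_{i-1},x_i),\qquad W=W_\Lambda\cdot M_{m+1}(x_m,x_{m+1}),
\]
where every $M_i$ takes values in $[0,1]$. Let $h(x_m)=\Ex_\nu[M_{m+1}\mid x_m]\in[0,1]$.

Let $x$ and $x'$ be independent samples from $\nu$. The quantity inside the absolute value equals
\begin{equation}\label{eq:twocopy}
\Ex\big[\big(\mathbf 1_\ev(x_0)-\mathbf 1_\ev(x_0')\big)\,W_\Lambda(x)\,W_\Lambda(x')\,h(x_m)\big].
\end{equation}
Define $\phi_0(y,y')=\mathbf 1_\ev(y)-\mathbf 1_\ev(y')$, and for $1\le i\le m$ define
\[
\phi_i(y,y')=\Ex\big[\phi_{i-1}(x_{i-1},x'_{i-1})\,M_i(x_{i-1},y)\,M_i(x'_{i-1},y')\big].
\]
Then \eqref{eq:twocopy} equals $\Ex[\phi_m(x_m,x'_m)h(x_m)]$. By induction each $\phi_i$ is antisymmetric. Since $\|\phi_0\|_\infty\le1$, it suffices to prove that $\|\phi_i\|_\infty\le\|\phi_{i-1}\|_\infty/3$.

So let $\phi$ be antisymmetric with $|\phi|\le1$, let $y,y'$ be independent and identically distributed, and let $f,g$ take values in $[0,1]$. We claim that $|\Ex[\phi(y,y')f(y)g(y')]|\le1/3$.

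The expectation is bilinear in $f$ and $g$, so we may assume that they are the indicators of sets $I$ and $J$. Let $p=\Pr[y\in I\cap J]$. By antisymmetry, the pairs with both $y$ and $y'$ in $I\cap J$ contribute zero in total. Also $\Pr[y\in I]+\Pr[y\in J]\le1+p$. So the absolute value is at most
\[
\Pr[y\in I]\Pr[y\in J]-p^2\le\frac{(1+p)^2}4-p^2=\frac13-\frac34\Big(p-\frac13\Big)^2\le\frac13. \eqno\qed
\]
\end{proof}

\begin{theorem}\label{thm:lll}
Consider a weighted CSP in which each $b_v$ is a probability distribution, the constraints take values in $[0,1]$ and have diameter at most $k$, and $z\ge\gamma>0$. For every $0<\delta\le1/n$ it has a $(t,\delta)$-committing sampler with
\[
t=O\big(k\log(1/(\gamma\delta))\log^2(1/\delta)\big).
\]
\end{theorem}
\begin{proof}
Fix $m\ge1$ and put $\eps=3^{-m/2}/\gamma$.

We first give an $(mk,\eps)$-estimator. For $\tau\in L^U$, let $\nu^\tau$ be $\nu$ with the labels on $U$ fixed to $\tau$. Let $z^\tau$ and $z^\tau_\Lambda$ be the expectations of $W$ and $W_\Lambda$ under $\nu^\tau$, so that $z_\Lambda^\tau\ge z^\tau$. Let $\kappa^\tau_\Lambda$ be the marginal on $\Lambda$ of the distribution proportional to $\nu^\tau W_\Lambda$, or a default if $z_\Lambda^\tau=0$. It depends only on data in $N^{mk}(\Lambda)$.

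Lemma~\ref{lem:decay} applies to the product distribution $\nu^\tau$. For feasible $\tau$ it gives
\[
\tv(\kappa_\Lambda^\tau,\pi_\Lambda^\tau)\le\min\Big\{1,\frac{3^{-m}}{(z^\tau)^2}\Big\}\le\frac{3^{-m/2}}{z^\tau}.
\]
Under $\pi$, the labeling $\tau$ has probability $\nu_U(\tau)z^\tau/z$. So the expected error is at most $3^{-m/2}/z\le\eps$.

Next we prove $\PB(2mk,\eps,1/\gamma)$. If the sets $\Lambda_j$ are $2mk$-separated, then the sets $N^{mk}(\Lambda_j)$ are disjoint. Hence $W\le\prod_jW_{\Lambda_j}$, and by independence
\[
\pi\Big(\bigcap_j\ev_j\Big)\le\frac1\gamma\prod_j\Ex_\nu[\mathbf 1_{\ev_j}W_{\Lambda_j}].
\]
By Lemma~\ref{lem:decay}, the $j$th factor is at most $z_{\Lambda_j}\pi(\ev_j)+3^{-m}/z\le\pi(\ev_j)+\eps$.

Finally, choose $m=O(\log(1/(\gamma\delta)))$ so that $\eps\le\gamma\delta^2/(144n^3)$. Now apply Theorem~\ref{thm:sufficient} with $K=1/\gamma$. \qed
\end{proof}

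\subsection{The Simulation}
When failures are rare, a single exchange between two labelings can replace the map of Section~\ref{sec:map}. The exchange resembles the swapping argument used in disagreement percolation \cite{vdB}.

\begin{theorem}\label{thm:lasvegas}
Let $\mu$ be any distribution that has a certified sampler with $T\ge1$ rounds, success probability at least $\gamma>0$, and a finite set of random seeds at each vertex. For every $0<\delta\le1/n$, $\mu$ has a $(t,\delta)$-committing sampler with
\begin{enumerate}
\item[(a)] $t=O\big(T\log(1/(\gamma\delta))\log^2(1/\delta)\big)$ in general;
\item[(b)] $t=O\big(T\log(1/\delta)\big)$ if $1-\gamma\le\delta^2/(144n^3)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\nu$ be the distribution of the seeds, and let $\pi$ be $\nu$ conditioned on no failure. It suffices to give a committing sampler for $\pi$. Indeed, once the seeds in $N^T(v)$ have been committed, $v$ can compute its output in $T$ more rounds.

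Whether $u$ fails depends only on the seeds in $N^T(u)$, and the vertices can learn these constraints in $O(T)$ rounds. So (a) follows from Theorem~\ref{thm:lll} with $k=2T$.

For (b) we apply Theorem~\ref{thm:commit} directly. Let $\omega$ consist of a partition from Lemma~\ref{lem:partition}(a) with $D=T$, and an independent sample $y\sim\nu$. A \textit{mixture} of $x$ and $y$ is a labeling that agrees with $x$ or with $y$ on each part. Call a vertex $u$ \textit{tight} if it fails in some mixture. Call a part \textit{locked} if it meets $N^T(u)$ for a tight $u$. Let $F_\omega(x)$ equal $x$ on the locked parts and $y$ on the others. The guess is $Y=y$.

To check condition (i), fix the partition. Consider the map $(x,y)\mapsto(x',y')$ that exchanges $x$ and $y$ on all unlocked parts, so that $x'=F_\omega(x)$. It does not change the set of mixtures, and hence it does not change the locked parts. It is therefore an involution. It also preserves the product $\nu(x)\nu(y)$.

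If no vertex fails in $x$, then none fails in $x'$. This is because a tight vertex sees the same labels in $x'$ as in $x$, and any other vertex fails in no mixture. So the map preserves $\pi\otimes\nu$, which gives (i).

Given $\omega$, let $\ev_v$ be the set of $x$ for which the part of $v$ is locked. This is an event on $N^{t_0}(v)$ with $t_0=2\rho+2T$. It contains every $x$ with $F_\omega(x)_v\ne Y_v$. Flag $v$ if $\nu(\ev_v)>\theta=\delta/(12n)$. This can be decided in $O(\rho)=O(T\log(1/\delta))$ rounds, which gives (ii).

We have $\pi\le\nu/\gamma\le2\nu$, and events on disjoint sets are independent under $\nu$. So every nonempty $2t_0$-separated set $S$ of unflagged vertices satisfies $\pi(\bigcap_{v\in S}\ev_v)\le2\theta^{|S|}$. This gives (iii) with $r=2t_0$ and $\eta=2\theta=\delta/(6n)$.

It remains to bound the probability of a flag. Let $J_u$ be the number of parts that meet $N^T(u)$. Given the partition, if $x$ and $y$ are independent samples from $\nu$, then each fixed way of mixing them has distribution $\nu$. So $u$ is tight with probability at most $2^{J_u}(1-\gamma)$. By Lemma~\ref{lem:partition}(a),
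\[
\Ex[2^{J_u}\mathbf 1_{\mathcal G}]\le\sum_{j\ge0}2^{j+1}4^{-j}=4.
\]
A union bound over $u$ gives $\Ex[\nu(\ev_v)\mathbf 1_{\mathcal G}]\le4n(1-\gamma)$. By Markov's inequality, some vertex is flagged with probability at most
\[
\frac\delta3+\frac{4n^2(1-\gamma)}\theta=\frac\delta3+\frac{48n^3(1-\gamma)}\delta\le\frac{2\delta}3.
\]
Adding $2n\eta=\delta/3$ completes the proof. \qed
\end{proof}

\begin{remark}
The factor $\log(1/\gamma)$ in (a) is necessary. On a path of length $mT$, mark every $T$th vertex, including both ends. Each marked vertex outputs a fair bit, and fails if the next marked vertex has a different bit. The success probability is $\gamma=2^{-m}$. Conditioned on success, the two ends output the same fair bit. This violates $\PB(r,1/5)$ for every $r<mT$, because $1/2>(1/2+1/5)^2$. By Theorem~\ref{thm:necessary}, a $(t,\delta)$-committing sampler with $\delta\le1/5$ needs $t\ge\frac12T\log_2(1/\gamma)$.
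\end{remark}

\section{Separations for Specific CSPs}
We first separate committing samplers from stabilizing ones, and hence from approximate ones. The example is the hardcore model with fugacity $1$.

\begin{theorem}\label{thm:sep1}
For every constant $c\ge1$ there is an infinite family of bipartite graphs, with maximum degree $O(\log n)$ and diameter $\Theta(n/\log n)$, on which the uniform distribution over independent sets has the following properties.
\begin{enumerate}
\item[(a)] If each vertex knows its side of the bipartition, there is a zero-round sampler with total variation error at most $n^{-c}$. There are also a $(0,n^{-c})$-stabilizing sampler and a $(0,n^{-c})$-estimator.
\item[(b)] Every $(t,1/n)$-committing sampler has $t=\Omega(n/\log n)$, even if every vertex knows the graph.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=2h-1$ be large and put $b=\lceil(2c+4)\log_2m\rceil$. Take layers $1,\dots,m$ of $b$ vertices each, and join consecutive layers completely. Then $n=mb\le m^2$. Put $w=2^b-1$ and $\alpha=2m^2/w$, so that $\alpha\le n^{-c}/2$ and $w\le2n^{2c+4}$.

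An independent set is specified by a set of pairwise nonconsecutive layers, and a nonempty subset of each of them. The only choice of $h$ such layers is the set of odd layers. The number of choices of $h-i$ layers is $\binom{h+i}{2i}\le m^{2i}$. So the number $z$ of independent sets satisfies
\[
w^h\le z\le w^h\sum_{i\ge0}(m^2/w)^i\le(1+\alpha)w^h.
\]
Let $\mathcal O$ be the event that exactly the odd layers are nonempty. Then $\pi(\mathcal O)\ge1-\alpha$.

(a) Let the vertices of the odd layers toss fair coins, and let the others output $0$. The resulting product distribution $\mu$ satisfies $\mu(\mathcal O)\ge1-m2^{-b}\ge1-\alpha$. Both $\mu$ and $\pi$ are uniform when conditioned on $\mathcal O$, so $\tv(\mu,\pi)\le\alpha$. This gives the approximate sampler, and hence the stabilizing one. The rule $\kappa^\tau_\Lambda=\mu_\Lambda$ has expected error $\tv(\pi_{U\cup\Lambda},\pi_U\otimes\mu_\Lambda)\le2\alpha$, which gives the estimator.

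(b) Consider the layers $1,\ 1+(2t+2),\ 1+2(2t+2),\dots$. They are odd and $2t$-separated, and there are $s\ge m/(2t+2)$ of them. Each is empty with probability at most $\alpha\le1/n$. They are all empty when every even layer is nonempty, and this has probability $w^{h-1}/z\ge1/(2w)$. By Theorem~\ref{thm:necessary},
\[
\frac1{4n^{2c+4}}\le\frac1{2w}\le\Big(\frac2n\Big)^s.
\]
So $s=O(c)$, and $t=\Omega(m)=\Omega(n/\log n)$. \qed
\end{proof}

With $b=\lceil\log_2^2m\rceil$, the same proof gives a single family with error $n^{-\omega(1)}$ in (a) and $t=\Omega(n/\log^3n)$ in (b). Thus the product bound in Corollary~\ref{cor:char} does not follow from the existence of estimators.

Next we show that Theorem~\ref{thm:lasvegas} has no converse. A committing sampler can coordinate globally on rare occasions, and a certified sampler never can.

\begin{theorem}\label{thm:sep2}
For every constant $c\ge1$ there is an infinite family of weighted CSPs, with labels $\{0,1\}$ and constraints on edges, that have $(1,n^{-c})$-committing samplers, but for which every certified sampler with success probability at least $1/2$ takes $\Omega(\sqrt{n/\log n})$ rounds.
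\end{theorem}
\begin{proof}
Let $m$ be large, and put $\ell=\lceil(3c+1)\log_2m\rceil$ and $b=3\ell m$. Take $m$ columns. Each column is a star with a \textit{switch} at its center and $b$ \textit{data} vertices as leaves, and each vertex is told its role. Join corresponding vertices of consecutive columns. Then $n=m(b+1)\le m^3$ and $m=\Theta(\sqrt{n/\log n})$.

Corresponding vertices of consecutive columns must have equal labels. A data vertex may have label $1$ only if its switch does. Label $1$ has weight $2^{-4\ell}$ at a switch, and all other unary weights are $1$.

The all-zero labeling has weight $1$. The other valid labelings set every switch to $1$ and repeat one string $a\in\{0,1\}^b$ in every column. Call them \textit{rare}. Their total weight is $2^{b-4\ell m}=2^{-\ell m}$, so their total probability $p$ lies in $[2^{-\ell m-1},2^{-\ell m}]$.

For the committing sampler, each switch raises an alarm with probability $2^{-\ell}$ and informs its column. A column without an alarm outputs zeros, and the other columns ask the leader. If all $m$ switches raised alarms, then with probability $2^{\ell m}p\le1$ the leader returns a uniformly random rare labeling. In every other case it returns zeros. The output is exact, and some alarm is raised with probability at most $m2^{-\ell}\le n^{-c}$.

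Now consider a certified sampler with success probability $\gamma$ and fewer than $(m-1)/2$ rounds. The outputs of the first and last columns are independent. Let $p_1(a)$ and $p_m(a)$ be the probabilities that these columns output switch $1$ and string $a$. Each rare labeling is output with probability $\gamma p2^{-b}$, so $p_1(a)p_m(a)\ge\gamma p2^{-b}$. By the Cauchy--Schwarz inequality,
\[
1\ge\sum_a\sqrt{p_1(a)p_m(a)}\ge\sqrt{\gamma p2^b}.
\]
Hence $\gamma\le2^{1-2\ell m}<1/2$. \qed
\end{proof}

\section{Conclusion}
The three kinds of exact sampler form a strict hierarchy. Certified samplers can be made committing at a cost polylogarithmic in $n/\gamma$, while stabilizing samplers with a fixed error probability are only as strong as approximate ones. For weighted local CSPs that can be approximately completed, the product bound decides whether fast commitment is possible. Two questions remain open.

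Is any overhead necessary when failures are rare? Theorem~\ref{thm:lasvegas}(b) loses a factor of $O(\log n)$, which comes entirely from the diameter of the partition. We know of no superconstant lower bound in this regime.

Can these reductions be given the other advantages of bounding chains? The samplers of \cite{PS} do not need to know $n$, their running times have exponential tails, and in important cases they use small messages and polynomial-time computation. It would be valuable to obtain any of these properties from approximate completion and the product bound.

\end{document}
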